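# Saddle points and the memoryless Broyden family: a sharp threshold at the BFGS formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid three-term conjugate gradient and memoryless quasi-Newton method of Nakayama (2018) converges globally for Broyden parameters $\theta$ on both sides of the BFGS value $\theta=1$. We ask whether a saddle point can attract it, and we show that the two sides behave differently. We take $0<\theta\le2$, a damping parameter $0\le\nu\le1$ and the usual spectral scalings, under a condition that ensures sufficient descent. If $\theta\ge1$ or $\nu=0$, then, at every strict saddle point of a $C^2$ function bounded below, the initial points from which some choice of Wolfe steps leads to that point have density zero. If $\theta<1$ and $\nu>0$ are constant and the Armijo constant is below $1/2$, then in every dimension $n\ge3$ there is a quadratic function whose nondegenerate saddle point attracts an open cone. The step sizes in this example are fixed periodic multiples of the exact ones, with multipliers arbitrarily close to $1$. The attraction persists under small perturbations of the function and of the step sizes.

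## §1. Introduction

We consider the unconstrained minimization of a $C^2$ function $f:\mathbb R^n\to\mathbb R$ by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$ comes from a line search. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Memoryless quasi-Newton methods, which go back to Shanno [17], obtain $d_k$ from a single update of the identity matrix. Nakayama, Narushima and Yabe [12] used the spectral-scaling Broyden family for this update. Nakayama [11] combined their method with a damping technique of Kou and Dai [7]. The resulting direction is

$$d_k=-g_k+\beta_kd_{k-1}+\zeta_ky_{k-1}, \tag{1.2}$$

where, with $s=s_{k-1}$ and $y=y_{k-1}$,

$$\beta_k=\theta_k\frac{y^Tg_k}{d_{k-1}^Ty}-\Big(\hat\gamma_k+\theta_k\frac{y^Ty}{s^Ty}\Big)\frac{s^Tg_k}{d_{k-1}^Ty},\qquad
\zeta_k=\nu_k\Big(\theta_k\frac{s^Tg_k}{s^Ty}+(1-\theta_k)\frac{y^Tg_k}{y^Ty}\Big). \tag{1.3}$$

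The *hybrid method* uses (1.2) when $\beta_k>0$, and restarts with $d_k=-g_k$ otherwise. Here $\hat\gamma_k$ is a scaling parameter, $\nu_k$ is the damping parameter and $\theta_k$ is the Broyden parameter. The value $\theta_k=1$ gives the BFGS formula. The values in $[0,1]$ form the convex class, and those above $1$ form the preconvex class [19].

The experiments in [11, 12] favor the preconvex class, while the convergence theorems give the same conclusion, $\liminf\|g_k\|=0$, for both classes. That conclusion allows convergence to a saddle point. This paper asks which parameters make saddle points repel the method.

Under the assumptions of Section 2, with $n\ge3$ and an Armijo constant below $1/2$, the answer is

$$\nu(1-\theta)\le0. \tag{1.4}$$

When (1.4) holds, the method started near a strict saddle point, outside a thin cone, falls below the saddle value in a bounded number of iterations. This is true for every Wolfe line search. When (1.4) fails, a nondegenerate saddle point of a quadratic function can attract an open cone of initial points. In that example every direction satisfies the sufficient descent condition and every step is nearly exact.

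The threshold comes from the identity

$$g_k-\zeta_ky_{k-1}=g_{k-1}+(1-\zeta_k)y_{k-1}.$$

If $\beta_k\ge0$ and $\zeta_k\le1$, motion along a direction of negative curvature of a quadratic function cannot be reversed. In the preconvex class, the restart test enforces $\zeta_k<1$ as a side effect. For $\theta<1$ and $\nu>0$ it does not.

Section 2 contains the assumptions and a review of earlier work. Section 3 proves the escape theorem and derives convergence to local minimizers for a variant with randomized restarts. Section 4 constructs the attracting saddle point.

## §2. Preliminaries and previous results

### 2.1. Preliminaries

The step sizes satisfy the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2.2}$$

with $0<\delta<\sigma<1$. The strong Wolfe conditions replace (2.2) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. For a descent direction, (2.2) gives $s_k^Ty_k>0$. We measure the scaling by

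$$\mu_k=\hat\gamma_k\,\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}.$$

**Assumption 1.** There is a constant $\bar c\in(0,1]$ such that, for all $k$,

$$\bar c\le\theta_k\le2,\qquad 0\le\nu_k\le1,\qquad 0\le\mu_k\le2,\qquad 1-\nu_k+\mu_k\ge\bar c.$$

Within these bounds the parameters may depend on the iterates in any way. The choice recommended in [11] is covered, since it has $1\le\theta_k\le1.2$, $\nu_k=0.8$ and $\mu_k\le1$. So is the globally convergent method of [12], which has $\nu_k=1$ and $\mu_k=\theta_k$. The last inequality excludes the combination of $\nu_k=1$ with the scaling $s^Ty/s^Ts$.

For the converse result we fix the parameter rule.

**Assumption 2.** The parameters $\theta_k=\theta\in(0,2]$ and $\nu_k=\nu\in[0,1]$ are constant, and

$$\hat\gamma_k=\gamma_1\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}}+\gamma_2\frac{y_{k-1}^Ty_{k-1}}{s_{k-1}^Ty_{k-1}},$$

where $\gamma_1,\gamma_2\ge0$, $\ \min\{\theta,1\}\le\gamma_1+\gamma_2\le2$ and $1-\nu+\gamma_2>0$.

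Assumption 2 implies Assumption 1, because $\gamma_2\le\mu_k\le\gamma_1+\gamma_2$. The four scalings considered in [11] are $(\gamma_1,\gamma_2)=(1,0),(0,1),(\theta,0),(0,\theta)$.

A *run* is a sequence (1.1) with Wolfe steps in which, for each $k\ge1$, either $d_k=-g_k$, or $\beta_k\ge0$ and $d_k$ is given by (1.2). It stops only if $g_k=0$ or no Wolfe step exists. The second case cannot occur when $f$ is bounded below. Runs include the hybrid method with any additional restart rule.

A stationary point $x^*$ is a *strict saddle point* if $\nabla^2f(x^*)$ has a negative eigenvalue. It is *nondegenerate* if $\nabla^2f(x^*)$ is nonsingular. Let $W(x^*)$ be the set of initial points of all runs that stop at $x^*$ or have $x^*$ as a cluster point. This set has *density zero at $x^*$* if its intersection with the ball of radius $r$ about $x^*$ has outer measure $o(r^n)$ as $r\to0$.

For $k\ge1$, put $\hat y_{k-1}=y_{k-1}/\|y_{k-1}\|$ and

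$$t_k=\frac{s_{k-1}^Tg_k}{s_{k-1}^Ty_{k-1}},\qquad c_k=\hat y_{k-1}^Tg_k,\qquad z_k=t_k\|y_{k-1}\|,\qquad p_k=c_k-z_k,$$

$$g_k^\perp=g_k-c_k\hat y_{k-1},\qquad B_k=\theta_kp_k-\mu_kz_k,\qquad Q_k=(1-\nu_k)c_k+\nu_k\theta_kp_k.$$

Then (1.3) gives

$$\beta_k=\frac{\|y_{k-1}\|B_k}{d_{k-1}^Ty_{k-1}},\qquad q_k:=g_k-\zeta_ky_{k-1}=g_k^\perp+Q_k\hat y_{k-1}. \tag{2.3}$$

We write $G_k=-g_k^Td_k$. The letter $C$ denotes positive constants independent of $k$. The following lemma is a version of the sufficient descent results in [11, 12].

**Lemma 2.1.** *Suppose that Assumption 1 holds and $s_{k-1}^Ty_{k-1}>0$. Then the direction (1.2) satisfies*

$$G_k=\|g_k^\perp\|^2+c_kQ_k-z_kB_k\ \ge\ \frac{\bar c^2}{2}\big(\|g_k^\perp\|^2+p_k^2+z_k^2\big). \tag{2.4}$$

*In particular, $G_k\ge\bar c^2\|g_k\|^2/4$ and $\|q_k\|+|B_k|+|Q_k|\le C\sqrt{G_k}$.*

*Proof.* The equality follows from (2.3). Dropping the index and using $c=p+z$, we have

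$$cQ-zB=(1-\nu)\big(p^2+z^2+(2-\theta)pz\big)+\nu\theta p^2+\mu z^2.$$

The expression multiplied by $1-\nu$ is at least $\frac\theta2(p^2+z^2)$. Since $\theta\le2$, it follows that $cQ-zB\ge\frac\theta2\big(p^2+(1-\nu+\mu)z^2\big)$. This proves (2.4). $\square$

By induction, every direction in a run is a descent direction, and $f(x_k)$ decreases strictly.

### 2.2. Convergence of memoryless methods

The global convergence theorems in [7, 11, 12] follow the approach of Gilbert and Nocedal [5], in which truncation of $\beta_k$ prevents the directions from turning too quickly. Sakai and Iiduka [16] extended a regularized form of (1.2) to Riemannian manifolds. All these results concern first-order stationarity.

The counterexamples of Powell [15], Dai [1] and Diao [2] for conjugate gradient and BFGS-type methods concern failure to reach stationarity. In our example the gradients tend to zero, but the limit is a saddle point. We take from Powell the idea of looking for a self-similar cycle.

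### 2.3. Avoidance of saddle points

Lee et al. [8, 9] proved that gradient descent and several related methods, with suitable constant step sizes, avoid strict saddle points from almost every initial point. They left Wolfe line searches as a question. O'Neill and Wright [14] and Dixit et al. [3] treated momentum methods with prescribed coefficients. Muşat and Boumal [10] treated gradient descent with a modified Armijo rule whose step size eventually becomes constant. These arguments do not apply directly to (1.2), whose coefficients depend on the iterates and need not converge.

Growth along directions of negative curvature of a quadratic function is established in [14] for momentum methods, and in [4] for the linear conjugate gradient method. The induction in Proposition 3.3 is of that kind. What is new there is that the restart test supplies the required signs, and that growth forces $f$ below the saddle value for arbitrary Wolfe steps.

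With arbitrary Wolfe steps, $W(x^*)$ need not have measure zero. In [10, Remark 6], one steepest descent step sends an open set of distant points to a saddle point, and that step satisfies (2.1)–(2.2) when $\delta\le1/2$. For this reason we use density.

## §3. Escape from saddle points for BFGS and the preconvex class

In this section we impose the condition

$$\nu_k(1-\theta_k)\le0\quad\text{for all }k. \tag{3.1}$$

### 3.1. Quadratic functions

**Lemma 3.1.** *Suppose that Assumption 1 and (3.1) hold. In any run, $\beta_k\ge0$ implies $\zeta_k<1$.*

*Proof.* If $\nu_k=0$, then $\zeta_k=0$. Otherwise $\theta_k\ge1$. By (2.3), $\beta_k\ge0$ means $\theta_kp_k\ge\mu_kz_k$. Hence

$$\zeta_k=\nu_k\frac{z_k+(1-\theta_k)p_k}{\|y_{k-1}\|}\le\nu_k\Big(1-\mu_k\frac{\theta_k-1}{\theta_k}\Big)t_k.$$

The factor multiplying $t_k$ lies in $[0,1]$. Moreover $1-t_k=-g_{k-1}^Ts_{k-1}/s_{k-1}^Ty_{k-1}>0$. $\square$

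An indefinite quadratic function has unbounded level sets, so the convergence theorem of [11] does not apply to it. We must exclude runs that go to infinity while staying close to a level surface. The next lemma does this, and it does not need (3.1).

**Lemma 3.2.** *Suppose that Assumption 1 holds and $f(x)=\frac12x^TAx$ with $A$ symmetric. If a run is infinite and $\{f(x_k)\}$ is bounded below, then $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|$ is bounded away from zero. By (2.1) and Lemma 2.1,

$$\sum\alpha_kG_k<\infty,\qquad\sum\alpha_k<\infty.$$

Put $e_k=s_k^TAs_k$, and define $\omega_k$ by $e_k=\omega_k\alpha_kG_k$. For a quadratic function, (2.1)–(2.2) read

$$1-\sigma\le\omega_k\le2(1-\delta). \tag{3.2}$$

Thus $e_k\to0$. We also have $t_{k+1}=1-1/\omega_k$.

If $d_k=-g_k$, then $\omega_k\le\alpha_k\|A\|$, which is possible only finitely often. From now on $k$ is large, and $\sim$ means that the ratio of the two sides tends to $1$.

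*Step 1: the gradients align.* We have $s_k=m_ks_{k-1}-\alpha_kq_k$, where $m_k=\alpha_k\beta_k/\alpha_{k-1}\ge0$. By (2.3),

$$m_ke_{k-1}=\alpha_k\|y_{k-1}\|B_k. \tag{3.3}$$

Put $M_k=m_k\|y_{k-1}\|$. Expanding $s_k^TAs_k$ and dividing by $\alpha_k$, we obtain

$$M_k(B_k-2Q_k)=\omega_kG_k-\alpha_kq_k^TAq_k\sim\omega_kG_k. \tag{3.4}$$

Hence $B_k>2Q_k$, and Lemma 2.1 gives $\sqrt{G_k}\le CM_k$. It follows that

$$y_k=M_k\hat y_{k-1}-\alpha_kAq_k=M_k\big(\hat y_{k-1}+O(\alpha_k)\big).$$

Therefore $\|y_k\|\sim M_k$ and $\|g_k\|\le C\|y_k\|$. Since $\sum\alpha_k<\infty$, the vectors $\hat y_k$ converge to a unit vector $\hat y$.

Now $g_k=g_0+\sum_{j<k}\|y_j\|\hat y_j$ and $\sum\|y_j\|=\infty$, so $g_k/\|g_k\|\to\hat y$. Consequently,

$$c_k\sim\|g_k\|\sim\hat y_k^Tg_k,\qquad\|y_{k-1}\|=c_k-\hat y_{k-1}^Tg_{k-1}\le c_k.$$

Together with (3.2), this gives $-Cc_k\le z_k\le c_k/2$ and $p_k>0$.

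*Step 2: the steps undershoot.* If $z_k\ge0$, then $c_k\ge p_k$, and $\theta_k\le2$ yields

$$2Q_k\ge\big(2(1-\nu_k)+2\nu_k\theta_k\big)p_k\ge\theta_kp_k\ge B_k.$$

This contradicts (3.4). Hence $z_k<0$, and so $Q_k\ge\bar c\,c_k$. Since $B_k\le Cc_k$, the ratio $\rho_k=Q_k/B_k$ lies in $[\rho_*,1/2)$ for some constant $\rho_*>0$.

*Step 3: a quantity that tends to zero and yet grows.* We have

$$p_{k+1}=\hat y_k^Tg_k+\|y_k\|/\omega_k\le C\|y_k\|.$$

Thus the positive numbers $V_k=e_kp_{k+1}^2/\|y_k\|^2$ tend to zero. By (3.3) and (3.4),

$$\frac{V_k}{V_{k-1}}=\frac{\omega_kG_kM_k}{B_k\|y_k\|^2}\,\frac{p_{k+1}^2}{p_k^2}\sim(1-2\rho_k)\frac{p_{k+1}^2}{p_k^2}.$$

By (3.4), (2.4) and $z_k<0$,

$$p_{k+1}\sim c_k+\frac{G_k}{B_k-2Q_k}\ge c_k+\frac{\rho_kc_k-z_k}{1-2\rho_k}\ge\frac{1-\rho_k}{1-2\rho_k}\,p_k.$$

Since $(1-\rho_k)^2/(1-2\rho_k)\ge1+\rho_*^2$, we get $\liminf V_k/V_{k-1}>1$. This contradicts $V_k\to0$. $\square$

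**Proposition 3.3.** *Suppose that Assumption 1 and (3.1) hold, and let $f(x)=\frac12x^TAx$. Let $Av=-wv$ with $w>0$ and $\|v\|=1$, and suppose that $v^Tx_0>0$. Then, in every run, $v^Tx_k$ is strictly increasing and $\|g_k\|\ge w\,v^Tx_0$. Moreover, either $f(x_k)\to-\infty$, or the run stops with a direction along which $f$ is unbounded below.*

*Proof.* We show by induction that $v^Tx_k>0$ and $v^Td_k>0$. The first inequality follows from the two inequalities at index $k-1$. If $d_k=-g_k$, then $v^Td_k=w\,v^Tx_k>0$. Otherwise Lemma 3.1 gives

$$v^Td_k=w\big(v^Tx_{k-1}+(1-\zeta_k)v^Ts_{k-1}\big)+\beta_kv^Td_{k-1}>0.$$

Hence $v^Tx_k$ increases, and $\|g_k\|\ge|v^Tg_k|\ge w\,v^Tx_0$.

If the run is infinite, Lemma 3.2 gives $f(x_k)\to-\infty$. If it stops, then no Wolfe step exists. This forces $d_k^TAd_k\le0$, so $f$ is unbounded below along the descent direction $d_k$. $\square$

For a quadratic function, $W(0)$ is therefore contained in the span of the eigenvectors with nonnegative eigenvalues.

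### 3.2. General objective functions

**Theorem 3.4.** *Suppose that Assumption 1 and (3.1) hold. Let $f$ be a $C^2$ function bounded below, and let $x^*$ be a strict saddle point. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $\nabla^2f(x^*)$ with negative eigenvalues. For every $\eta>0$, there are $r>0$ and an integer $N$ such that every run with*

$$0<\|x_0-x^*\|\le r,\qquad\|P(x_0-x^*)\|\ge\eta\|x_0-x^*\|$$

*satisfies $f(x_k)<f(x^*)$ for some $k\le N$. The numbers $r$ and $N$ depend only on $f,x^*,\eta,\bar c,\delta,\sigma$. In particular, $W(x^*)$ has density zero at $x^*$.*

*Proof.* We may assume that $x^*=0$ and $f(0)=0$. Put $A=\nabla^2f(0)$.

Suppose that the first assertion fails. Then, for each $j$, there is a run whose initial point has norm $r_j\in(0,1/j]$ and satisfies the cone condition, and whose iterates of index at most $j$ all have $f\ge0$.

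Divide its iterates and directions by $r_j$. This gives a run $\{x_k^j\}$, with the same step sizes and parameters, for

$$f_j(x)=r_j^{-2}f(r_jx).$$

The functions $f_j$ converge to $f_\infty(x)=\frac12x^TAx$ in $C^1$ on bounded sets. By passing to successive subsequences, we construct an infinite run for $f_\infty$ along which $f_\infty\ge0$.

First, $x_0^j\to x_0$ with $\|Px_0\|\ge\eta$, and $d_0^j\to-Ax_0$. Suppose that the iterates and directions converge up to index $k$, and that their limits form an initial segment of a run for $f_\infty$. Proposition 3.3 and Lemma 2.1 give $g_k\ne0$ and $G_k>0$ in the limit. Thus the $j$-th run takes a further step when $j$ is large. By (2.1) and $f_j(x_{k+1}^j)\ge0$,

$$\delta\alpha_k^jG_k^j\le f_j(x_k^j).$$

Hence $\alpha_k^j$ is bounded, and we may assume that $\alpha_k^j\to\alpha_k$. Conditions (2.1)–(2.2) pass to the limit. Condition (2.2) then gives $\alpha_k>0$ and $s_k^Ty_k>0$.

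We may also assume that $(\theta_{k+1}^j,\nu_{k+1}^j,\mu_{k+1}^j)$ converges, and that either all or none of the runs restart at index $k+1$. Formula (1.3) is continuous where $s_k^Ty_k>0$. Assumption 1, (3.1) and the inequality $\beta_{k+1}\ge0$ are closed conditions. Therefore $d_{k+1}^j$ converges to an admissible direction, which completes the induction.

The resulting run contradicts Proposition 3.3. This proves the first assertion.

A run that stops or clusters at $x^*$ has $f(x_k)\ge f(x^*)$ for all $k$. So, near $x^*$, the set $W(x^*)$ lies in the cone $\|P(x-x^*)\|\le\eta\|x-x^*\|$. The relative volume of this cone tends to zero with $\eta$. $\square$

The saddle point in Theorem 3.4 may be degenerate and need not be isolated.

### 3.3. Randomized restarts

Random perturbation is a standard device for leaving saddle points [6]. Theorem 3.4 lets us use it without giving up monotonicity or the Wolfe line search.

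Fix $\bar\rho\in(0,1)$ and indices $k_j$ with $2\le k_{j+1}-k_j\to\infty$. Modify the hybrid method by setting

$$d_{k_j}=-g_{k_j}+\bar\rho\|g_{k_j}\|\xi_j,\qquad d_{k_j+1}=-g_{k_j+1}, \tag{3.5}$$

where the $\xi_j$ are independent and uniform in the unit ball. The Wolfe steps and the parameters may be any measurable functions of the vectors drawn so far.

**Corollary 3.5.** *Suppose that Assumption 1 and (3.1) hold. Let $f$ be $C^2$, let $\{x: f(x)\le f(x_0)\}$ be bounded, and let all stationary points in this set be nondegenerate. Then, with probability one, the method with (3.5) either stops with $g_k=0$ or converges to a local minimizer.*

*Proof.* Consider an infinite sequence of iterates. Zoutendijk's condition $\sum G_k^2/\|d_k\|^2<\infty$ [13, Theorem 3.2] gives $g_{k_j}\to0$. The level set contains only finitely many stationary points.

Let $x^*$ be a strict saddle point among them, and translate it to $0$. Let $v$ be a unit eigenvector of $\nabla^2f(0)$ with eigenvalue $-w<0$. Let $E_j$ be the event that $v^T\xi_j\ge1/2$ if $v^Tx_{k_j}\ge0$, and that $v^T\xi_j\le-1/2$ otherwise. Its conditional probability given the past is a positive constant.

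Suppose that $x=x_{k_j}$ is close to $0$, that $E_j$ occurs, and that $x^+=x_{k_j+1}$ has $f(x^+)\ge f(0)$. By nondegeneracy, $\|g_{k_j}\|$ is comparable to $\|x\|$. Conditions (2.1) and (2.2) then give $C^{-1}\le\alpha_{k_j}\le C$. Hence $\|x^+\|\le C\|x\|$ and

$$|v^Tx^+|=\big|(1+\alpha_{k_j}w)v^Tx+\alpha_{k_j}\bar\rho\|g_{k_j}\|v^T\xi_j\big|+o(\|x\|)\ge C^{-1}\|x\|.$$

Theorem 3.4 applies from $x^+$ with a fixed $\eta$. Once $k_{j+1}-k_j>N+1$, it shows that $f$ falls below $f(0)$.

Lévy's conditional Borel–Cantelli lemma [18, §12.15] says that adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have infinite sum. So infinitely many visits of $x_{k_j}$ to a small ball about $0$ almost surely make $f$ fall below $f(0)$. Therefore $x^*$ is almost surely not a cluster point of $\{x_{k_j}\}$.

It follows that $\{x_{k_j}\}$ has a cluster point $\bar x$ with positive definite Hessian, and $f(x_k)\downarrow f(\bar x)$. Take a ball about $\bar x$ on which $f$ is strongly convex. If $x_{k-1}$ and $x_k$ lie in it, then

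$$\|s_{k-1}\|\|y_{k-1}\|\le Cs_{k-1}^Ty_{k-1}.$$

This gives $|z_k|\le C\|g_k\|$, and $\|d_k\|\le C\|g_k\|$ by (2.3). The last bound also holds for the directions (3.5). Furthermore,

$$\delta\alpha_kG_k\le f(x_k)-f(\bar x)\le C\|g_k\|^2,$$

so $\alpha_k\le C$. Thus $\|x_{k+1}-\bar x\|^2\le C\big(f(x_k)-f(\bar x)\big)$. By induction from an iterate $x_{k_j}$ close enough to $\bar x$, the sequence stays in the ball and converges to $\bar x$. $\square$

## §4. Attracting saddle points in the convex class

Let $\alpha_k^*$ be the first local minimizer of $f(x_k+\alpha d_k)$ on $\alpha>0$. We call $\alpha_k/\alpha_k^*$ the *relaxation factor*. For a quadratic function it equals the number $\omega_k$ in (3.2).

Throughout Sections 4.1 and 4.2 we suppose that Assumption 2 holds and that

$$0<\theta<1,\qquad\nu>0,\qquad 0<\sigma_0<\min\{\sigma,1-2\delta\}. \tag{4.1}$$

The tolerance $\sigma_0$ may be arbitrarily small.

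### 4.1. A stable cycle in the plane

We first construct a cycle of five steps for a convex quadratic function, in which exactly one direction has $\zeta_k>1$.

Let $f(x)=\frac12x^TEx$ with $E=\operatorname{diag}(\varepsilon,1)$ and $\varepsilon>0$. Put

$$X=E^{1/2}x,\qquad S=E^{1/2}s,\qquad D=E^{1/2}d,$$

so that $f=\frac12\|X\|^2$. We write the components of a plane vector as $V=(V',V'')$.

**Proposition 4.1.** *There are $\varepsilon\in(0,1)$, $\bar h>0$ and $\omega_0,\dots,\omega_4\in(1-\sigma_0,1+\sigma_0)$ with the following properties. Apply the hybrid method with these relaxation factors from $X_0=-(1,\varepsilon h)$, where $h$ is near $\bar h$. Then:*

1. *$\beta_1,\beta_2,\beta_3>0$ and $\beta_4,\beta_5<0$.*
2. *$\zeta_1<1$, $\zeta_2<1$ and $\zeta_3>1$.*
3. *$X_5=\rho(h)\,(1,-\varepsilon F(h))$, where $\rho$ and $F$ are smooth, $0<\rho(\bar h)<1$, $F(\bar h)=\bar h$ and $|\partial_hF(\bar h)|<1$.*

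*Proof.* A step with relaxation factor $\omega$ maps $X$ to $X-\omega(X^TD)D/\|D\|^2$. At a point $X$ reached by the step $S$, the direction (1.2) becomes $D=bS-E(X-\zeta S)$, where

$$b=\frac{\theta S^TEX-(\theta+\mu)\,t\,S^TES}{\|S\|^2},\qquad\zeta=\nu\Big(\theta t+(1-\theta)\frac{S^TEX}{S^TES}\Big), \tag{4.2}$$

$$t=\frac{S^TX}{\|S\|^2},\qquad\mu=\gamma_2+\frac{\gamma_1\varepsilon\|S\|^4}{(S'^2+\varepsilon S''^2)(\varepsilon S'^2+S''^2)}. \tag{4.3}$$

The number $b$ has the sign of $\beta$.

These formulas extend smoothly to $\varepsilon=0$ when $S'S''\ne0$. The first direction is parallel to $(1,h)$ for every $\varepsilon>0$, so the first step also extends smoothly. We design the first four steps at $\varepsilon=0$. Each of them will have $S'S''\ne0$.

For one such step, let $U$ be the unit direction, and let $Y$ be the point of the search line nearest to the origin. The step goes from $Y-LU$ to $Y+\tau U$, so $\omega=1+\tau/L$. Put

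$$Z=\tau U'',\qquad\Gamma=U''(\theta Y''-\gamma_2Z),\qquad\ell=1-\nu+\nu\theta\ge\theta.$$

At $\varepsilon=0$, the next $b$ has the sign of $\Gamma$. If $\Gamma>0$, then (4.2) gives

$$D_{\rm next}=\Gamma U-\big(0,\ \ell Y''+(1-\nu)Z\big),\qquad\zeta_{\rm next}=\nu\,\frac{Z+(1-\theta)Y''}{(L+\tau)U''}. \tag{4.4}$$

In Steps 0 and 1, the symbol $\approx$ means equality in each component up to a factor $1+O(h^2)$ as $h\downarrow0$.

*Step 0.* Here $X_0=(-1,0)$, $U\approx(1,h)$, $L\approx1$ and $Y\approx(-h^2,h)$. Take $\tau=-h^2$. Then $\omega_0=1+O(h^2)$ and

$$X_1\approx(-2h^2,h),\qquad\Gamma\approx\theta h^2>0,\qquad D_1\approx(\theta h^2,-\ell h),\qquad\zeta_1\approx\nu(1-\theta)<1.$$

*Step 1.* Put $\vartheta=\theta/\ell\in(0,1]$. Then $U\approx(\vartheta h,-1)$ and $L\approx h$. From $Y'=X_1'+LU'$ and $Y\perp U$, we get

$$Y\approx-(2-\vartheta)h^2\,(1,\vartheta h).$$

Take $\tau<0$, so that $Z>0$. Then $\Gamma>0$, $D_2'>0$ and

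$$D_2''=(\ell-\theta U''^2)|Y''|-(1-\nu+\gamma_2U''^2)Z.$$

Both coefficients in parentheses are positive. Hence $D_2''$ vanishes at a unique $Z^*>0$, and

$$\lim_{h\downarrow0}\frac{Z^*}{|Y''|}=\frac{(1-\nu)(1-\theta)}{1-\nu+\gamma_2}<1.$$

At $Z=Z^*$ and for small $h$, both components of $X_2=Y+\tau U$ are therefore negative. Write $X_2=-(a_1,a_2)$ at this value of $Z$. We also have $\omega_1=1+O(h^2)$ and $\zeta_2=O(h^2)$.

Fix $h=h_0$ so small that all these signs hold, that $\zeta_1,\zeta_2<1$, and that $\omega_0,\omega_1$ are within $\sigma_0$ of $1$.

*Step 2.* In Step 1, take $Z$ slightly larger than $Z^*$. The new unit direction is $U=(\cos\phi,-\sin\phi)$, where $\phi\downarrow0$ as $Z\downarrow Z^*$. In this limit,

$$L\to a_1,\qquad Y=-a(\sin\phi,\cos\phi)\quad\text{with }a\to a_2.$$

Take $\tau=a\tan\phi$. Then $\omega_2\to1$ and $X_3=(0,-a/\cos\phi)$. Formula (4.4) gives

$$\Gamma\sim\theta a_2\phi>0,\qquad D_3'\sim\theta a_2\phi,\qquad D_3''\to\ell a_2,\qquad\zeta_3\sim\frac{\nu(1-\theta)a_2}{a_1\phi}\to+\infty.$$

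The last limit is where $\nu(1-\theta)>0$ is essential.

*Step 3.* Now $U',U''>0$, and $U'\to0$ as $\phi\downarrow0$. With $\tilde a=a/\cos\phi$,

$$Y''=-\tilde aU'^2<0,\qquad X_4=\tilde a\,(\omega_3U'U'',\ \omega_3U''^2-1).$$

For $\chi_0\in[h_0/4,h_0/2]$, take

$$\omega_3=\big(U''^2-U'U''/\chi_0\big)^{-1}.$$

For small $\phi$ we have $\omega_3>1$, and $\omega_3\to1$ uniformly in $\chi_0$. The point $X_4$ is a positive multiple of $(\chi_0,1)$. Since $Z>0$ and $Y''<0$, we have $\Gamma<0$, so the method restarts at $X_4$.

Fix $\phi$ so small that all the preceding strict inequalities hold, that $\zeta_3>1$, and that $\omega_1,\omega_2,\omega_3$ are within $\sigma_0$ of $1$. This fixes $\omega_0,\omega_1,\omega_2$.

For each $\chi_0$, keep the four factors fixed and let $(h,\varepsilon)$ vary near $(h_0,0)$. The ratio

$$\chi(h,\varepsilon)=X_4'/X_4''$$

is smooth, and $\chi(h_0,0)=\chi_0$. Its derivative $\partial_h\chi(h_0,0)$ depends continuously on $\chi_0\in[h_0/4,h_0/2]$, so it is bounded on that interval.

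*Step 4.* Let $\varepsilon>0$, and take

$$\omega_4=1+\kappa\varepsilon,\qquad\kappa=\chi_0(h_0-\chi_0).$$

Up to a common positive factor, $X_4=(\chi,1)$ and $D_4=-(\varepsilon\chi,1)$. Hence

$$\alpha_4=\omega_4\frac{1+\varepsilon\chi^2}{1+\varepsilon^2\chi^2}=1+(\kappa+\chi^2)\varepsilon+O(\varepsilon^2),\qquad X_5=\big(\chi(1-\varepsilon\alpha_4),\ 1-\alpha_4\big).$$

Thus $F(h,\varepsilon)=-X_5''/(\varepsilon X_5')$ extends smoothly to $\varepsilon=0$, with $F(h,0)=\chi+\kappa/\chi$. In particular,

$$F(h_0,0)=h_0,\qquad\partial_hF(h_0,0)=\big(1-\kappa/\chi_0^2\big)\,\partial_h\chi(h_0,0).$$

Fix $\chi_0<h_0/2$ so close to $h_0/2$ that this derivative has modulus less than $1$. Note that $\kappa>\chi_0^2$.

At $X_5$, formula (4.3) gives $t=\kappa\varepsilon+O(\varepsilon^2)$ and $\mu=\gamma_1+\gamma_2+O(\varepsilon)$. By (4.2),

$$b=\big(\theta\chi^2-(\gamma_1+\gamma_2)\kappa\big)\varepsilon+O(\varepsilon^2).$$

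Since $\gamma_1+\gamma_2\ge\theta$, this is negative for $h$ near $h_0$ and small $\varepsilon>0$.

The implicit function theorem gives a fixed point $\bar h$ of $F(\cdot,\varepsilon)$ that tends to $h_0$ as $\varepsilon\to0$. All the strict inequalities persist for small $\varepsilon>0$. Finally, each step decreases $\|X\|$, so $\rho(\bar h)<1$. $\square$

### 4.2. Adding negative curvature

The single inequality $\zeta_3>1$ gives the residual polynomial of the cycle a negative zero. We place the negative eigenvalues of the Hessian at that zero.

**Theorem 4.2.** *Suppose that Assumption 2 and (4.1) hold. Let $n\ge3$ and $1\le n_-\le n-2$. Then there exist a nonsingular diagonal matrix $A$ with exactly $n_-$ negative eigenvalues, numbers $\omega_0,\dots,\omega_4\in(1-\sigma_0,1+\sigma_0)$, a nonempty open cone $\mathcal K\subset\mathbb R^n$ and $\eta>0$ with the following property.*

*Let $f$ be a $C^2$ function with $\nabla f(x^*)=0$ and $\|\nabla^2f(x^*)-A\|<\eta$. There is $r>0$ such that, if*

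$$x_0-x^*\in\mathcal K,\qquad\|x_0-x^*\|<r,\qquad\big|\alpha_k/\alpha_k^*-\omega_{k\bmod5}\big|<\eta\quad\text{for all }k,$$

*then the hybrid method is well defined, its steps satisfy the strong Wolfe conditions, and $x_k\to x^*$ R-linearly. For $f(x)=\frac12x^TAx$, we may take $r=\infty$.*

*Proof.* Take the cycle of Proposition 4.1 at $h=\bar h$, and write $\rho=\rho(\bar h)$. Freeze its coefficients $\alpha_k,\beta_k,\zeta_k$, replacing $\beta_4$ and $\zeta_4$ by $0$ because of the restart. Define polynomials in $\lambda$ by $R_0=1$, $T_0=-\lambda$ and

$$R_{k+1}=R_k+\alpha_kT_k,\qquad T_k=-\lambda R_k+\beta_kT_{k-1}+\zeta_k\lambda(R_k-R_{k-1}).$$

Then $x_k=R_k(E)x_0$ along the cycle. Both components of $x_0$ are nonzero, so $R=R_5$ satisfies

$$R(0)=1,\qquad R(\varepsilon)=-\rho,\qquad R(1)=\rho.$$

The coefficient of $(-\lambda)^5$ in $R$ is

$$\alpha_0\alpha_1\alpha_2\alpha_3\alpha_4\,(1-\zeta_1)(1-\zeta_2)(1-\zeta_3)<0.$$

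Hence $R$ has a zero $\lambda_-<0$ and a zero $\lambda_+\in(\varepsilon,1)$. Put

$$A=\operatorname{diag}(\varepsilon,1,\lambda_3,\dots,\lambda_n),$$

where $n_-$ of the $\lambda_i$ equal $\lambda_-$ and the others equal $\lambda_+$.

First let $f(x)=\frac12x^TAx$. Let $\bar x\in\mathbb R^n$ be the initial point of the cycle, padded with zeros. Near $\bar x$, five steps with factors $\omega_0,\dots,\omega_4$ define a smooth map $\Phi$. Indeed, the inequalities $d_k^TAd_k>0$ and those in Proposition 4.1(1) are strict at $\bar x$.

We have $\Phi(x)=R_x(A)x$, where the coefficients of the polynomial $R_x$ depend smoothly on $x$, and $R_{\bar x}=R$. These coefficients are even functions of each of the last $n-2$ coordinates. The first two components of $\Phi$ thus have zero derivative with respect to those coordinates at $\bar x$. The other components of $\Phi$ are $O(\|x-\bar x\|^2)$, because $R(\lambda_i)=0$.

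Let $J=\operatorname{diag}(-1,1,\dots,1)$, and let $H$ be the affine hyperplane of points with the same first coordinate as $\bar x$. For $x\in H$ near $\bar x$, write

$$\Phi(x)=\tilde\rho(x)\,J\Psi(x),\qquad\Psi(x)\in H.$$

Then

$$\tilde\rho(\bar x)=\rho,\qquad\Psi(\bar x)=\bar x,\qquad D\Psi(\bar x)=\operatorname{diag}\big(\partial_hF(\bar h),0,\dots,0\big).$$

Choose $\rho_1\in(\rho,1)$. A sufficiently small closed ball $\mathcal B\subset H$ about $\bar x$ is mapped by $\Psi$ into its relative interior, and $0<\tilde\rho<\rho_1$ on $\mathcal B$. By (3.2) and (4.1), the strong Wolfe conditions hold strictly in the five steps from each point of $\mathcal B$.

We now perturb the function and the steps. Fix a ball about $0$ whose interior contains all these search segments and their exact minimizers. Let $\tilde f$ be $C^2$-close to $\frac12x^TAx$ on this ball.

Along directions close to the $d_k$ above, $\tilde f$ has positive second derivative. Its first line minimizers therefore exist and are close to those of the quadratic function. By compactness of $\mathcal B$, all the strict inequalities survive if $\tilde f$ and the relaxation factors are perturbed by sufficiently small amounts. Thus five steps from any point of $\mathcal B$ satisfy the strong Wolfe conditions and end with a restart at a point

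$$\rho_2Ju,\qquad u\in\mathcal B,\quad0<\rho_2<\rho_1. \tag{4.5}$$

For $f$ as in the theorem, apply this observation to

$$\tilde f(u)=a^{-2}\big(f(x^*+aJ^iu)-f(x^*)\big),\qquad i=0,1.$$

Since $JAJ=A$, these functions are close enough to $\frac12u^TAu$ when $\eta$ is small and $0<a\le a_0$, for some $a_0$ depending on $f$. The hybrid method and the Wolfe conditions are invariant under these changes of variables.

Suppose that $x_0=x^*+au_0$ with $u_0\in\mathcal B$ and $0<a\le a_0$. By (4.5) and induction,

$$x_{5j}=x^*+a^{(j)}J^ju_j,\qquad u_j\in\mathcal B,\quad0<a^{(j)}\le\rho_1^ja.$$

The intermediate iterates are within $Ca^{(j)}$ of $x^*$, so the convergence is R-linear.

We take $\mathcal K$ to be the set of positive multiples of the relative interior of $\mathcal B$. It is open because $0\notin H$. For the quadratic function itself, no restriction on $a$ is needed. $\square$

The perturbation argument also tolerates a small change of $d_4$. Hence the saddle point still attracts the randomized method (3.5) if $\bar\rho$ is small and $k_j\equiv4\pmod5$. So condition (3.1) cannot be dropped from Corollary 3.5.

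### 4.3. The threshold

**Corollary 4.3.** *Suppose that Assumption 2 holds, $\delta<1/2$ and $n\ge3$. Then the following are equivalent:*

1. *$\theta\ge1$ or $\nu=0$.*
2. *For every $C^2$ function on $\mathbb R^n$ that is bounded below, and every strict saddle point $x^*$ of it, $W(x^*)$ has density zero at $x^*$.*

*Proof.* Theorem 3.4 shows that (1) implies (2). If (1) fails, apply Theorem 4.2 to the coercive polynomial $\frac12x^TAx+\|x\|^4$. $\square$

Finally, we note that the line search errors in Theorem 4.2, although arbitrarily small, cannot always be removed.

**Remark 4.4.** Let $\nu=1$ and $3-2\sqrt2\le\theta<1$, and use exact steps on a quadratic function. We show that $\zeta_k\le1$ for all $k$.

Exact steps give $t_k=0$, so the direction (1.2) is conjugate to $d_{k-1}$. Thus $g_{k+1}$ is orthogonal to both $d_k$ and $d_{k-1}$, and hence to $q_k=g_k^\perp+\theta c_k\hat y_{k-1}$. After a restart the same holds with $q_k=g_k$.

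By the Kantorovich inequality, the angle $\psi$ between $g_k$ and $q_k$ satisfies $\sec\psi\le(1+\theta)/(2\sqrt\theta)$. Let $a$ and $b$ be the lengths of the components of $y_k$ parallel and orthogonal to $q_k$. Then

$$y_k^Tg_{k+1}\le b^2+ab\tan\psi\le\tfrac12(1+\sec\psi)\|y_k\|^2.$$

It follows that

$$\zeta_{k+1}\le\frac{(1-\theta)(1+\sqrt\theta)^2}{4\sqrt\theta}\le1.$$

The proof of Proposition 3.3 therefore applies. With exact steps, these methods avoid the saddle point of every indefinite quadratic form from almost every initial point. By Theorem 4.2, no positive tolerance in the line search guarantees the same.

## §5. Conclusions

We have shown that, within the parameter ranges of Section 2, the BFGS formula separates two kinds of behavior at saddle points. For $\theta\ge1$, the restart test makes every strict saddle point repelling in the sense of Theorem 3.4, whatever Wolfe steps are taken. This covers the parameters recommended in [11]. For every $0<\theta<1$ and $\nu>0$, with $\delta<1/2$ and $n\ge3$, a nondegenerate saddle point can attract an open set under nearly exact line searches. This gives a theoretical reason to choose the Broyden parameter on the preconvex side of BFGS.

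Three questions remain. The escape time $N$ comes from a compactness argument, and an explicit bound would be useful. The values $2<\theta<4$, which [11] allows for small $\nu$, are not covered. Finally, our example uses an ill-conditioned Hessian and prescribed relaxation factors, and we do not know whether the same attraction occurs with the line search of a particular software package.
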